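\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{[}{]}{,}{a}{}{;}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tlam}{\widetilde{\lambda}}
\newcommand{\bl}{\widehat{\beta}^{(l)}}
\newcommand{\bc}{\widehat{\beta}^{(c)}}
\newcommand{\bo}{\widehat{\beta}^{OLS,T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Cone}{Cone}

\title{Error Bounds for the Co-adaptive Lasso\\ Through a Single Cone Inequality}
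\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Co-adaptive Lasso fits a group sparse linear model in two stages: an ordinary Lasso, followed by a Lasso reweighted by the group norms of the first fit. \citet{fang} bounded its prediction and estimation errors under either of two restricted eigenvalue conditions. In this paper, we give a short and self-contained proof of that theorem. One elementary lemma covers both stages and both conditions. Under the same hypotheses, the argument also gives non-random tuning parameters, and replaces a factor $(1+\tL)^2$ in the squared estimation error by $1+\tL$, where $\tL$ measures the imbalance between groups.
\end{abstract}

\section{Introduction}

Suppose that a response $Y\in\R^n$ and a fixed design $X\in\R^{n\times p}$ are related by
\[
Y=X\beta+\varepsilon,
\]
where $\varepsilon$ is noise and the unknown vector $\beta$ is sparse. The dimension $p$ may far exceed $n$.

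The Lasso \citep{tib} exploits sparsity through an L1 penalty, and the Adaptive Lasso \citep{zou} reduces the resulting bias by reweighting that penalty with a preliminary estimate. When the non-zero coefficients lie in a few members of a known family of groups, one can use the Group Lasso \citep{yuanlin}, which keeps or discards whole groups. The Co-adaptive Lasso of \citet{fang} instead gives all covariates of a group one shared adaptive weight. It can therefore use the groups while remaining sparse inside them.

The main result on this estimator is Theorem~3.1 of \citet{fang}, which bounds its distance from $\beta$ and from an oracle least squares fit. The original proof is the only one we know of. It rests on four lemmas, together with a further lemma taken from \citet{vdgb}.

The tools for a shorter proof are standard. The basic inequality with coordinatewise penalty levels appears in \citet{btw}, and its combination with restricted eigenvalues in \citet{brt}. \citet{vgbz} treat both stages of the Adaptive Lasso as instances of a weighted Lasso, and \citet{hz} state the basic inequality around an arbitrary target vector. Our bound on the small coordinates of the error adapts the argument of Lemma~2.3 of \citet{rz}. From \citet{fang} we keep the plan of first controlling the weights and then comparing with least squares.

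Our contribution is to reduce the whole theorem to one inequality. The key is to separate the set $T$ that supports the target, and determines the rate, from the set $U\supseteq T$ on which the design is assumed to be well behaved. The two alternative hypotheses of the theorem then become the same hypothesis, and the first stage is one more instance of it. No result from the papers above is assumed.

Section~\ref{sec:notation} fixes notation and recalls the conditions. Section~\ref{sec:main} states the theorem and compares it with the original. Section~\ref{sec:detail} gives the lemma, and Section~\ref{sec:overlap} treats overlapping groups. All proofs are in the Appendix.

\section{Notation and Definitions}\label{sec:notation}

We write $\norm{\cdot}$ and $\norm{\cdot}_1$ for the L2 and L1 norms, and $\norm{\cdot}_n=\norm{\cdot}/\sqrt n$. The columns of $X$ are $X^{(1)},\ldots,X^{(p)}$. An index set used as a subscript selects the corresponding coordinates or columns.

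Let $\G$ be a family of groups covering $\{1,\ldots,p\}$, disjoint except in Section~\ref{sec:overlap}. Let $\G_{\cap A}$ consist of the groups that meet a set $A$, and $\G_{\cap A}^c$ of the others. Let $S$ be the support of $\beta$. We call the groups in $\G_{\cap S}$ relevant, and write $\tS$ for their union. We assume that both relevant and irrelevant groups exist, so that the quantities below are defined (see also Remark~\ref{rem:edge}).

\begin{definition}[\citealp{fang}]
Given $\lambda,\mu>0$, let
\begin{align*}
\bl&\in\arg\min_v\ \tfrac12\norm{Y-Xv}_n^2+\lambda\norm{v}_1,\\
w_j&=\sqrt{\abs G}\big/\norm{\bl_G}\qquad (j\in G\in\G),\\
\bc&\in\arg\min_v\ \tfrac12\norm{Y-Xv}_n^2+\mu\sum_{j=1}^p w_j\abs{v_j}.
\end{align*}
Then $\bc$ is a Co-adaptive Lasso estimate. An infinite weight forces its coordinate to be zero, and $\infty\cdot0=0$.
\end{definition}

Fix a set $T$ with $S\subseteq T\subseteq\tS$, and let $\bo$ be the least squares estimate among vectors supported on $T$. The strength of the groups is described by
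\[
a_G=\frac{\norm{\beta_G}}{\sqrt{\abs G}},\qquad
a=\min_{G\in\G_{\cap S}}a_G,\qquad
\beta_{\min}=\min_{G\in\G_{\cap S}}\norm{\beta_G},\qquad
R=\max_{H\in\G_{\cap(\tS\setminus T)}}\frac{a_H}{a},
\]
with $R=0$ when $T=\tS$.

\subsection{Restricted eigenvalues}

For an index set $U$ and $L>0$, put
\[
\Cone(L,U)=\bigl\{h\in\R^p:\ \norm{h_{U^c}}_1\le L\sqrt{\abs U}\,\norm{h_U}\bigr\}.
\]
We denote by $\phi(L,U,m)$ the largest number $\phi$ such that
\[
\phi\,\norm{h_M}\le\norm{Xh}_n
\]
for all $h\in\Cone(L,U)$ and all $M\supseteq U$ with $\abs M\le m$, and abbreviate $\phi(L,U)=\phi(L,U,\abs U)$. Letting $M$ range over $\G$ instead defines $\phi_\G(L,U)$.

\subsection{Conditions for the Co-adaptive Lasso}

The following conditions are those of \citet{fang}. The problem may vary with $n$, while $C,\delta>0$ and $\gamma_1,\gamma_2\ge0$ are fixed. Inequalities are required for all large $n$, and we lose nothing by using the same $C$ in each.

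\medskip\noindent
Condition A1: $\phi^2(3,S)>C$.

\medskip\noindent
Condition A2: $\phi_\G^2(3,S)>C$.

\medskip\noindent
Condition B1: The $\varepsilon_i$ are independent centred normal variables of variance at most $\sigma^2$, and $\norm{X^{(j)}}_n=1$ for every $j$.

\medskip\noindent
Condition B2:
\[
\max_{G\in\G}\frac{\sigma^2\abs S\log(p)\,\abs G^{\gamma_1}}{n\max(\norm{\beta_G},\beta_{\min})^2}=o(n^{-\gamma_2}).
\]

To state the last two conditions, set
\[
L_1^0=\max_{G\in\G_{\cap S},\,H\in\G_{\cap S}^c}\sqrt{\frac{\abs G}{\abs H^{1+\gamma_1}n^{\gamma_2}}},
\qquad L_1=\delta L_1^0,\qquad L_2=2(1+\delta)R.
\]

\noindent
Condition C1: (a) $\phi^2(L_1,\tS)>C$; \ (b) $\phi^2(L_1,\tS,\abs{\tS}+\abs T)>C$.

\medskip\noindent
Condition C2: (a) $\phi^2(\max(L_1,L_2),T)>C$; \ (b) $\phi^2(\max(L_1,L_2),T,2\abs T)>C$.

\begin{remark}
Conditions C1 and C2 have the same shape. If we put
\begin{equation}\label{eq:UL}
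(U,L)=\begin{cases}(\tS,\ L_1)&\text{under C1},\\ (T,\ \max(L_1,L_2))&\text{under C2},\end{cases}
\end{equation}
then $T\subseteq U$, and either condition reads
\[
\text{(a)}\quad\phi^2(L,U)>C;\qquad\qquad\text{(b)}\quad\phi^2(L,U,\abs U+\abs T)>C.
\]
Part (b) implies part (a).
\end{remark}

\section{Main results}\label{sec:main}

The rates are expressed through
\[
\tmu=\max\Bigl(L_1^0\sqrt{\log p},\ R\sqrt{\log\abs{\tS}}\Bigr),\qquad \tL=\max(L_1^0,R).
\]

\begin{theorem}\label{thm:main}
Let $\G$ be non-overlapping, and assume A1, A2, B1, B2 and one of C1(a), C2(a). Given $\eta>0$, choose $K\ge5$ with $12\cdot2^{-K^2/18}+K^{-2}<\eta$, and set
\[
\lambda=K\sigma\sqrt{\frac{\log p}{n}},\qquad \mu=\frac{2Ka\sigma\tmu}{\sqrt n}.
\]
For all large $n$ there is an event of probability greater than $1-\eta$ on which every Co-adaptive Lasso estimate satisfies
\begin{align}
\norm{X(\bo-\bc)}_n^2&=O\Bigl(\sigma^2\frac{\abs T}{n}\,\tmu^2\Bigr),\label{eq:m1}\\
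\norm{X(\beta-\bc)}_n^2&=O\Bigl(\sigma^2\frac{\abs T}{n}\,(1+\tmu)^2\Bigr).\label{eq:m2}
\end{align}
If C1(b) or C2(b) holds, then on the same event
\begin{align}
\norm{\bo-\bc}^2&=O\Bigl(\sigma^2\frac{\abs T}{n}\,\tmu^2(1+\tL)\Bigr),\label{eq:m3}\\
\norm{\beta-\bc}^2&=O\Bigl(\sigma^2\frac{\abs T}{n}\,\bigl(1+\tmu(1+\tL)^{1/2}\bigr)^2\Bigr).\label{eq:m4}
\end{align}
The implied constants depend only on $\eta$, $\delta$ and $C$.
\end{theorem}

\subsection{Comparison to the original theorem}

Theorem~\ref{thm:main} contains Theorem~3.1 of \citet{fang}. The hypotheses and the bounds \eqref{eq:m1} and \eqref{eq:m2} are the same. The original versions of \eqref{eq:m3} and \eqref{eq:m4} have $(1+\tL)^2$ in place of $1+\tL$, which makes a difference when the relevant groups have very unequal strengths. In addition, the original proof chooses $\lambda$ and $\mu$ as functions of the realised noise, whereas here they are non-random.

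\subsection{Comparison to the original proof}

Three parts of the original argument are no longer needed.

First, it analyses the two optimisation problems separately, in Lemmas~4.1 and~4.4 of that paper, and the second analysis carries two cones and two eigenvalues through its estimates. By \eqref{eq:UL}, one analysis on one cone is enough.

Second, its cone constants are random ratios involving $\mu$, the extreme weights and the residual correlations, whose limiting behaviour must then be determined. We fix the cone in advance. A single relative tolerance $\delta/(2+\delta)$ on the group norms then produces exactly the constants in C1 and C2.

Third, it obtains the estimation error from Lemma~2.2 of \citet{vdgb}, which is proved by sorting a vector into consecutive blocks. We use $\norm v^2\le\norm v_1\max_j\abs{v_j}$ instead. This step is also the source of the improvement in $\tL$.

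\section{Detailed properties}\label{sec:detail}

All that we need to know about L1 penalised least squares is the following deterministic statement. It asks that the penalties dominate the residual correlations, be small on $T$, and be large outside $U$.

\begin{lemma}\label{lem}
Let $\emptyset\ne T\subseteq U$ be any index sets, and let $\tau,L>0$ with $\phi(L,U)>0$. Let $b$ be supported on $T$, and put $z=X'(Y-Xb)/n$. Suppose that $\lambda_1,\ldots,\lambda_p\in(0,\infty]$ satisfy
\begin{equation}\label{eq:hyp}
\lambda_j\ge3\abs{z_j}\ \text{ for all }j,\qquad
\lambda_j\le\tau\ \text{ for }j\in T,\qquad
\lambda_j\ge2\tau/L\ \text{ for }j\notin U.
\end{equation}
If $v=b+h$ minimises $\frac12\norm{Y-Xv}_n^2+\sum_j\lambda_j\abs{v_j}$, then $h\in\Cone(L,U)$ and
\begin{equation}\label{eq:concl}
\norm{Xh}_n\le\frac{3\tau\sqrt{\abs T}}{\phi(L,U)},\qquad
\phi^2(L,U,\abs U+\abs T)\,\norm h^2\le(1+L)\norm{Xh}_n^2.
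\end{equation}
\end{lemma}

Since the lemma holds for each realisation, $b$ and the $\lambda_j$ may depend on the data. We apply it with $b=\beta$ to control the weights, and then with $b=\bo$ to control $\bc$. In the second application $z_T=0$, so the penalties on $T$ are allowed to fall below the noise level.

\section{Overlapping groups}\label{sec:overlap}

For overlapping groups, Section~5.2 of \citet{fang} proposes the weights
\begin{equation}\label{eq:overlap}
w_j=\min_{G\ni j}\sqrt{\abs G}\big/\norm{\bl_G},
\end{equation}
and indicates that the theorem can be adapted to them. Our proof shows that neither the conditions nor the rates have to change.

\begin{corollary}\label{cor}
With the weights \eqref{eq:overlap}, Theorem~\ref{thm:main} holds without the assumption that $\G$ is non-overlapping.
\end{corollary}

\section{Discussion}

The error bounds for the Co-adaptive Lasso come down to checking \eqref{eq:hyp} twice. Normality is used only for the tails of linear combinations of the $\varepsilon_i$, so the proof also applies to independent centred subgaussian noise with parameter $\sigma$. If the column norms are merely bounded by a constant $B\ge1$, it suffices to replace $\sigma$ by $B\sigma$. As in the original theorem, $\mu$ depends on unknown features of $\beta$, and we prove nothing about choosing it by cross validation.

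\appendix
\section{Appendix: Proofs of theorems}

\subsection{Proof of Lemma~\ref{lem}}

\begin{proof}
The objective is finite at $b$ and no larger at $b+h$. Expanding the square gives
\[
\tfrac12\norm{Xh}_n^2\le\sum_j\Bigl(z_jh_j+\lambda_j\abs{b_j}-\lambda_j\abs{b_j+h_j}\Bigr).
\]
Since $\abs{z_j}\le\lambda_j/3$, the $j$th term is at most $\frac43\lambda_j\abs{h_j}$ for $j\in T$, and at most $-\frac23\lambda_j\abs{h_j}$ for $j\notin T$. Discard the terms in $U\setminus T$, and use \eqref{eq:hyp} and $\norm{h_T}_1\le\sqrt{\abs T}\norm{h_U}$, to get
\begin{equation}\label{eq:basic}
\frac{3}{8\tau}\norm{Xh}_n^2+\frac1L\norm{h_{U^c}}_1\le\sqrt{\abs T}\,\norm{h_U}.
\end{equation}
As $\abs T\le\abs U$, this shows that $h\in\Cone(L,U)$. Hence $\norm{h_U}\le\norm{Xh}_n/\phi(L,U)$, and inserting this in \eqref{eq:basic} gives the first bound in \eqref{eq:concl}.

Now let $M$ consist of $U$ and the $\abs T$ indices outside $U$ at which $\abs{h_j}$ is largest, or all of them if there are fewer. Every $j\notin M$ has $\abs{h_j}\le\norm{h_M}/\sqrt{\abs T}$, so by \eqref{eq:basic},
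\[
\norm h^2\le\norm{h_M}^2+\frac{\norm{h_M}}{\sqrt{\abs T}}\,\norm{h_{U^c}}_1\le(1+L)\norm{h_M}^2.
\]
The second bound follows, because $\phi(L,U,\abs U+\abs T)\norm{h_M}\le\norm{Xh}_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $(U,L)$ from \eqref{eq:UL}, using the condition whose part (b) holds if there is one. Put
\[
\theta=\frac{\delta}{2+\delta},\qquad
\tau=\frac{\mu}{(1-\theta)a}=\frac{(2+\delta)K\sigma\tmu}{\sqrt n},\qquad
\tlam=K\sigma\sqrt{\frac{\log\abs{\tS}}{n}}.
\]
By the definition of $\tmu$, we have $2\tau\ge L_1\lambda$ and $2\tau\ge L_2\tlam$.

\medskip\noindent
\emph{The noise.} Let $P$ be the orthogonal projection onto the column space of $X_T$, and let $z^0=X'\varepsilon/n$ and $z=X'(I-P)\varepsilon/n$, so that $z_T=0$. We work on the event
\begin{equation}\label{eq:event}
3\max_j\abs{z^0_j}\le\lambda,\qquad
3\max_j\abs{z_j}\le\lambda,\qquad
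3\max_{j\in\tS\setminus T}\abs{z_j}\le\tlam,\qquad
\norm{P\varepsilon}_n^2\le K^2\sigma^2\frac{\abs T}{n}.
\end{equation}
By B1, each $z^0_j$ and $z_j$ is centred normal with variance at most $\sigma^2/n$. Given at most $k$ such variables, where $k\ge2$, the probability that one of them exceeds $\frac13K\sigma\sqrt{\log(k)/n}$ in absolute value is at most $2k^{1-K^2/18}\le4\cdot2^{-K^2/18}$. This covers the first three inequalities, the third being vacuous if $\abs{\tS}=1$. Since $\mathbb E\norm{P\varepsilon}^2\le\sigma^2\abs T$, the fourth fails with probability at most $K^{-2}$ by Markov's inequality. Thus \eqref{eq:event} has probability greater than $1-\eta$.

\medskip\noindent
\emph{The weights.} Apply Lemma~\ref{lem} with all $\lambda_j=\lambda$, and with $(\beta,S,S,\lambda,3)$ in the role of $(b,T,U,\tau,L)$. By A1, the error $\bl-\beta$ lies in $\Cone(3,S)$ and satisfies $\norm{X(\bl-\beta)}_n\le3\lambda\sqrt{\abs S/C}$. By A2 and then B2, for all large $n$,
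\[
\norm{\bl_G-\beta_G}\le\frac{3\lambda\sqrt{\abs S}}{C}\le\theta\,\frac{\max(\norm{\beta_G},\beta_{\min})}{\sqrt{\abs G^{\gamma_1}n^{\gamma_2}}}\qquad\text{for every }G\in\G.
\]
Divide by $\sqrt{\abs G}$ and write $\widehat a_G=\norm{\bl_G}/\sqrt{\abs G}$. We have $\abs G^{\gamma_1}n^{\gamma_2}\ge1$, and $\beta_{\min}\le a\sqrt{\abs{G_0}}$ for a relevant group $G_0$ attaining $a$. Therefore
\begin{equation}\label{eq:groups}
\abs{\widehat a_G-a_G}\le\theta a_G\ \text{ for relevant }G,\qquad
\widehat a_G\le\theta aL_1^0\ \text{ for irrelevant }G.
\end{equation}
For $j\in G$, the second stage penalty is $\mu w_j=(1-\theta)a\tau/\widehat a_G$. Since $(1+\theta)/(1-\theta)=1+\delta$ and $\theta/(1-\theta)=\delta/2$, it follows that
\begin{equation}\label{eq:pen}
\mu w_j\le\tau\ \text{ on }T,\qquad
\mu w_j\ge\frac{2\tau}{L_2}\ge\tlam\ \text{ on }\tS\setminus T,\qquad
\mu w_j\ge\frac{2\tau}{L_1}\ge\lambda\ \text{ on }\tS^c.
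\end{equation}

\medskip\noindent
\emph{The error.} Any $v$ supported on $T$ lies in $\Cone(L,U)$, so $C\norm v^2\le\norm{Xv}_n^2$. In particular, $\bo$ is unique. As $S\subseteq T$, its residual is $(I-P)\varepsilon$, and
\begin{equation}\label{eq:ols}
C\norm{\bo-\beta}^2\le\norm{X(\bo-\beta)}_n^2=\norm{P\varepsilon}_n^2\le K^2\sigma^2\frac{\abs T}{n}.
\end{equation}
By \eqref{eq:event} and \eqref{eq:pen}, the hypotheses \eqref{eq:hyp} hold with $b=\bo$ and $\lambda_j=\mu w_j$, for either choice in \eqref{eq:UL}. Lemma~\ref{lem} gives
\[
\norm{X(\bc-\bo)}_n^2\le\frac{9\tau^2\abs T}{C},
\qquad\text{and under (b),}\qquad
\norm{\bc-\bo}^2\le\frac{9(1+L)\tau^2\abs T}{C^2}.
\]
Since $L\le2(1+\delta)\tL$, these prove \eqref{eq:m1} and \eqref{eq:m3}. The triangle inequality and \eqref{eq:ols} then give \eqref{eq:m2} and \eqref{eq:m4}.
\end{proof}

\begin{remark}\label{rem:edge}
If every group is relevant, $L_1^0$ is a maximum over the empty set, and the theorem remains valid on reading it as $0$. The statements about $\tS^c$ are then vacuous. Under C1 the cone is $\R^p$ whatever the value of $L$, so the lemma may be applied with $L=1$. If also $T=\{1,\ldots,p\}$, then $\mu=0$ and $\bc=\bo$, and only \eqref{eq:ols} is needed.
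\end{remark}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Disjointness was used only in passing from \eqref{eq:groups} to \eqref{eq:pen}. We now have $1/w_j=\max_{G\ni j}\widehat a_G$. An index in $T$ lies in some relevant group, and an index in $\tS^c$ lies only in irrelevant groups, so the first and third bounds in \eqref{eq:pen} are unchanged. A group containing $j\in\tS\setminus T$ is either irrelevant, or relevant with $a_G\le aR$. Hence
\[
\mu w_j\ge\frac{2\tau}{\max(L_1,L_2)}\ge\min(\lambda,\tlam)=\tlam.
\]
This still gives \eqref{eq:hyp} for either choice in \eqref{eq:UL}, and the proof ends as before.
\end{proof}

\end{document}
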